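# On the dichotomy between hidden convexity and NP-hardness for retail portfolio problems and other additive programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Retail portfolio problems are assembled from a few demand, revenue and stock response functions. Some are tractable because they become convex when prices are measured on another scale. We prove a general converse. Fix a family of continuous functions of scalar variables on compact intervals. Consider all programs over a box whose objective and inequality constraints are nonnegative combinations of these functions. Assume that, for each type of variable, the one-variable sections generate a strictly increasing and a strictly decreasing function. Then either one monotone change of scale per type makes the whole family convex, or it is NP-hard to satisfy the constraints within a fixed tolerance. The first alternative holds exactly when local minimizers are always global, and exactly when there is never a duality gap. No smoothness is required. For finite families of efficiently evaluable Lipschitz functions, the first alternative yields an additive approximation scheme that does not need to know the scale. We also classify continuous nonincreasing demand curves for revenue maximization with seasonal weights, inventory and inter-item constraints. Unless all revenue curves are nondecreasing, this problem is convex on a linear or exponential price scale, or is NP-hard to approximate within some constant factor.

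**Keywords** Retail · Nonsmooth optimization · Hidden convexity · Complexity dichotomy · Pricing

## 1 Introduction and survey

A retailer chooses a demand model before it chooses prices. The same few curves are then used across many products and periods, in the revenue as well as in the constraints. It is therefore important to know which curves lead to problems that can be solved globally.

Kannan et al. (2025) survey the common demand types and group them by curvature. They show that the minimum of two linear demand functions gives a concave revenue, while the maximum need not. They then develop an active signature method for such models. Their global guarantee rests on convexity, and their computations leave out inter-item constraints and stock response factors.

Curvature alone cannot decide tractability, for two reasons. First, an inventory constraint bounds demand from above, so concave demand can make the feasible set nonconvex. Second, curvature depends on the scale on which prices are measured.

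**Hidden Convexity** Rockafellar (1993) placed the main divide in optimization between convex and nonconvex problems. Changes of scale carry many problems across this divide. Geometric programs are convex in logarithmic variables (Duffin et al. 1967), and single-product pricing is often convex in the sales rate (Gallego and van Ryzin 1994). Ben-Tal (1977) studied convexity with respect to generalized means, and Li et al. (2005) gave sufficient conditions for convexifying transformations. Fatkhullin et al. (2023) analyze algorithms that exploit such a transformation without knowing it. Recent global methods for constrained logit pricing also start from a reformulation and branch on the remaining nonconvexity (Pham and Mai 2026). These works use hidden convexity as a sufficient condition. We ask whether it is necessary.

**Complexity Dichotomies** Classifying problems by their permitted building blocks goes back to Schaefer (1978). For sums of finite-valued functions on a finite domain, either a basic linear relaxation is exact or the problem is NP-hard (Thapper and Živný 2016). Bodirsky et al. (2019) apply this relaxation to piecewise linear homogeneous functions.

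The closest earlier result known to us is due to Bodirsky et al. (2012). They show that adding a semialgebraic relation that is not essentially convex to linear programming gives an NP-hard problem. There the linear equations fix the coordinates in advance. In our setting no linear function need be available, and the main task is to construct the coordinates.

**Contributions:** We address two questions.

- **General families:** Consider all programs built additively from a family of continuous functions. Suppose that each type of variable can be penalized in both directions (Definition 2.1). Then the family becomes convex after one change of scale per type, or its programs are NP-hard at a fixed tolerance (Theorem 3.6). The central step is Theorem 3.3: if such a family satisfies Jensen's midpoint inequality for *any* mean, even a nonmeasurable one, then it is convex on some scale.
- **Demand types:** The retail problem uses its functions in a restricted pattern, so it needs a separate reduction. Theorem 4.1 classifies all sets of continuous nonincreasing demand curves for the model with seasonal weights, inventory and inter-item constraints. In particular, one kink in a piecewise linear curve makes this model NP-hard, unless all revenue curves are nondecreasing. This holds for kinks of the min type as well as the max type.

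The general dichotomy allows any pattern of terms and any number of constraints. It makes no statement about classes that restrict these, such as the box-constrained problems studied by Burer et al. (2026) and Del Pia and Khajavirad (2026).

Section 2 introduces the models and proves the general hardness result. Section 3 constructs the scale and gives the algorithm. Section 4 treats retail demand types, and Sect. 5 concludes.

## 2 Problem formulation

A *catalogue* $\mathcal D$ is a set of continuous nonincreasing demand curves $d:P_d\to[0,\infty)$. Each $P_d\subset(0,\infty)$ is a compact interval of positive length, and $r_d(p)=p\,d(p)$ is the revenue curve. Product $i$ has a curve $d_i\in\mathcal D$, seasonal weights $\alpha_i^t\ge0$ and a given initial stock. The retail problem is

$$
\begin{aligned}
\max_{p,o,I}\quad&\sum_{i,t}\alpha_i^t\,r_{d_i}(p_i^t)\\
\text{subject to}\quad&I_i^{t+1}=I_i^t+o_i^t-\alpha_i^t d_i(p_i^t)\ge0&&\text{Inventory}\\
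&\underline p_i^t\le p_i^t\le\overline p_i^t&&\text{Price bounds within }P_{d_i}\\
&p_i^t-p_j^t\ge\kappa_{ij},\quad (i,j)\in\mathcal N&&\text{Inter-item constraints}\\
&o_i^t\ge0,\quad o_i^t=0\ \text{ for }t\in\mathcal T_i&&\text{Replenishment.}
\end{aligned}\tag{1}
$$

This is problem (1) of Kannan et al. (2025), with zero cost term and with demand depending on time only through the weights. The price bounds cover promotion and markdown windows.

### 2.1 Additive programs

Fix finitely many *types* $\tau$ of variables, such as price and stock. Each type has a compact interval $D_\tau$ of positive length with rational endpoints. A *family* $\Gamma$ is a set of continuous functions
$$f:D_{\tau_1}\times\dots\times D_{\tau_k}\to\mathbb R,$$
where $k$ and the types depend on $f$. A *term* is an expression $f(x_{i_1},\dots,x_{i_k})$ with $f\in\Gamma$ and variables of matching types, possibly repeated. A *$\Gamma$-program* has the form

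$$\min_{x\in B}F_0(x)\quad\text{subject to}\quad F_j(x)\le b_j,\quad j=1,\dots,J.\tag{2}$$

Each $F_j$ is a finite nonnegative combination of terms. The box $B$ is a product of closed subintervals of the domains, and these may be single points.

The data are real, except in statements on complexity, where they are rational. We write $W$ for one plus the sum of all coefficients. To *solve (2) to accuracy $\varepsilon$* means either to report infeasibility correctly, or to return $x\in B$ with $F_j(x)\le b_j+\varepsilon$ for all $j\ge1$ and $F_0(x)\le\mathrm{OPT}+\varepsilon$.

**Definition 2.1** (section, two-sided) A *section* of type $\tau$ arises from some $f\in\Gamma$ by fixing all arguments except one of type $\tau$. Let $\mathcal C_\tau$ be the cone of nonnegative combinations of these sections. The family is *two-sided* if every $\mathcal C_\tau$ contains a strictly increasing function $u$ and a strictly decreasing function $v$.

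Maps on the intervals $D_\tau$ act on vectors componentwise, and we usually omit the type index.

**Definition 2.2** (convexifiable, midpoint operation) The family is *convexifiable* if there are increasing homeomorphisms $\varphi_\tau:D_\tau\to[0,1]$ such that $f\circ\varphi^{-1}$ is convex for every $f\in\Gamma$. A *midpoint operation* consists of maps $m_\tau:D_\tau^2\to D_\tau$ with $\min(x,y)\le m_\tau(x,y)\le\max(x,y)$ such that

$$f(m(x,y))\le\tfrac12f(x)+\tfrac12f(y)\tag{3}$$

for all $f\in\Gamma$ and all argument vectors $x,y$.

A convexifiable family has the midpoint operation $\varphi^{-1}\big(\tfrac12\varphi(x)+\tfrac12\varphi(y)\big)$. The classical characterization of means of this form requires continuity, strict monotonicity, symmetry and bisymmetry (Aczél 1948). A midpoint operation need have none of these properties.

**Example 2.3** The family $\{xy,\,1/x\}$ on $[1,2]$ is two-sided. Its sections are convex, but $xy$ is not. A logarithmic scale convexifies the family.

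The family $\{\min(x,y)\}$ is not two-sided. It has the midpoint operation $m=\min$. It is not convexifiable, because some sections first increase and then stay constant.

### 2.2 Families without a midpoint operation

For a box $B$ and a vector $T=(T_1,\dots,T_\ell)$ of terms, consider the closed set

$$K=T(B)+\mathbb R^\ell_{\ge0}.\tag{4}$$

If a midpoint operation exists, then $K$ is midpoint convex and hence convex. This is the convex-like property of Fan (1953). Otherwise the family can express a binary switch. The proof starts with the indicator construction from constraint satisfaction (Jeavons et al. 1997).

**Lemma 2.4** *Suppose that $\Gamma$ has no midpoint operation. Then there are a $\Gamma$-program with feasible set $Z$ and two terms $G,H$ such that $(G,H)$ takes exactly two values on $Z$. They have the form $(g_0,h_1)$ and $(g_1,h_0)$ with $g_0<g_1$ and $h_0<h_1$.*

*Proof* The candidates for $m$ form a product of compact intervals, one for each ordered pair of points of the same type. Each instance of (3) is a closed condition on this product. By Tychonoff's theorem, finitely many instances are already inconsistent.

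Introduce one variable for each pair occurring in these instances, bounded by the two entries of the pair. Let $B$ be the resulting box, and let $T$ list the left sides of the instances. The first entries of the pairs form a point $z'\in B$, and the second entries form a point $z''\in B$. Inconsistency means that $\frac12T(z')+\frac12T(z'')\notin K$.

As $K$ is closed, it contains two points whose open connecting segment misses $K$. Below these points choose componentwise minimal elements $y^0,y^1$ of the compact set $T(B)$. Since $K$ is closed upwards,
$$(1-t)y^0+ty^1\notin K\qquad\text{for }0<t<1.$$
In particular, $y^0$ and $y^1$ are incomparable.

The polyhedron $S=\operatorname{conv}\{y^0,y^1\}-\mathbb R^\ell_{\ge0}$ is closed downwards. It is therefore described by finitely many inequalities with nonnegative coefficients. Thus $Z=\{z\in B:T(z)\in S\}$ is the feasible set of a $\Gamma$-program.

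If $z\in Z$, then $T(z)$ lies below a point of $\operatorname{conv}\{y^0,y^1\}$. That point belongs to $K$, so it is an endpoint. By minimality, $T(Z)=\{y^0,y^1\}$. Choose for $G$ a coordinate in which $y^0$ is smaller than $y^1$, and for $H$ one in which it is larger. $\square$

**Corollary 2.5** *Suppose that $\Gamma$ has no midpoint operation. Then some $\Gamma$-program has a local minimizer that is not global, and some feasible $\Gamma$-program has a positive Lagrangian duality gap. Moreover, there are a finite subfamily and an $\varepsilon>0$ for which solving (2) to accuracy $\varepsilon$ is NP-hard, with $W$ polynomially bounded.*

*Proof* The function $G$ is locally constant on $Z$. Every point of $Z$ with $G=g_1$ is therefore a local minimizer of $G$ that is not global.

Now add the constraint $H\le\frac12(h_0+h_1)$. The minimum of $G$ becomes $g_1$. Averaging the Lagrangian over one point of each kind in $Z$ bounds the dual value by $\frac12(g_0+g_1)$.

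For hardness, put $\hat G=(G-g_0)/(g_1-g_0)$ and $\hat H=(H-h_0)/(h_1-h_0)$. Given a 3-SAT formula, take one copy of $Z$ for each Boolean variable. Give its positive literal the cost $\hat G$ and its negative literal the cost $\hat H$. Require the three costs in each clause to sum to at most $2$. If the formula is satisfiable, this system is feasible.

By compactness there is a constant $\eta\in(0,\frac14)$ with the following property: every point that violates the inequalities and bounds of $Z$ by at most $\eta$ has $\max(\hat G,\hat H)>\frac34$. Suppose the whole system is satisfied within $\eta$. Then every clause has a literal of cost below $\frac34$, and no two such literals are complementary. So the formula is satisfiable.

The system consists of copies of finitely many inequalities and bounds, which we make rational once and for all. Perturb the coefficients, keeping them nonnegative, so that each left side changes by at most $\eta/4$. Raise each right side by an amount between $\eta/4$ and $\eta/2$. Widen the bounds by at most $\eta$ within the domains. Feasible points stay feasible, and a point satisfying the new system within $\varepsilon=\eta/4$ satisfies the old one within $\eta$. $\square$

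## 3 Optimization approach

We now turn to families that have a midpoint operation. We first construct a convexifying scale for two-sided families. We then give an algorithm that needs neither the scale nor two-sidedness.

### 3.1 Notation and auxiliary results

We use two classical results.

- **Alexandrov's theorem** (Evans and Gariepy 1992, Sects. 6.3–6.4). The distributional Hessian $D^2g$ of a convex function is a Radon measure with positive semidefinite values. Let $\nabla^2g$ be the density of its absolutely continuous part. At almost every point, $g$ has a second-order Taylor expansion with Hessian $\nabla^2g$.
- **Invariant limits.** On the bounded real functions of $h\ne0$ there is a linear functional $\Lambda$ that lies between $\liminf_{h\to0}$ and $\limsup_{h\to0}$ and is invariant under every substitution $h\mapsto\xi h$ with $\xi\neq0$. This is the Agnew–Morse form of the Hahn–Banach theorem, applied to these commuting substitutions (Lax 2002, Chap. 3).

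The first lemma convexifies the sections. Its ratio argument is related to the signed-ratio condition of Quah and Strulovici (2012).

**Lemma 3.1** *Let $\Gamma$ be two-sided and have a midpoint operation. For each type there is an increasing homeomorphism $\varphi:D_\tau\to[0,1]$ such that $g\circ\varphi^{-1}$ is convex for all $g\in\mathcal C_\tau$.*

*Proof* We may take $D_\tau=[0,1]$. Since $m(x,x)=x$, every $g\in\mathcal C_\tau$ satisfies (3). Applying this to $u$ and $v$ shows that $m(x,y)$ lies strictly between $x$ and $y$ when $x\ne y$.

Every $g\in\mathcal C_\tau$ is therefore quasiconvex. Otherwise there would be $x<y$ with $g(x)=g(y)<g$ on $(x,y)$, which contradicts (3).

Fix $x<y<z$, and put $A_g=g(y)-g(x)$ and $A'_g=g(z)-g(y)$. If $A_g\ge0$, then $A'_g\ge0$, since otherwise $g+\eta u$ would not be quasiconvex for small $\eta>0$. Let
$$q=\inf\{A'_g/A_g:\ g\in\mathcal C_\tau,\ A_g>0\}\in[0,\infty).$$
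If $A_{\tilde g}<0<A_g$, then $g/A_g+\tilde g/|A_{\tilde g}|$ has first increment zero. Hence $A'_g/A_g\ge A'_{\tilde g}/A_{\tilde g}$. It follows that $A'_g\ge qA_g$ for all $g\in\mathcal C_\tau$. The choice $\tilde g=v$ shows that $q>0$.

On the grid of mesh $2^{-N}$, define an increasing function $\varphi_N$ from $0$ to $1$ whose consecutive increments have these ratios $q$. The difference quotients of each $g$ with respect to $\varphi_N$ are nondecreasing. A subsequence of $(\varphi_N)$ converges at all dyadic points. Its nondecreasing limit $\varphi$ satisfies

$$\big(\varphi(z)-\varphi(y)\big)\big(g(y)-g(x)\big)\le\big(\varphi(y)-\varphi(x)\big)\big(g(z)-g(y)\big)\tag{5}$$

for all dyadic $x<y<z$ and all $g\in\mathcal C_\tau$.

By (5) for $u$, an interval on which $\varphi$ is constant extends to $1$. By (5) for $v$, it extends to $0$. As $\varphi(0)\ne\varphi(1)$, the limit is strictly increasing. The same two inequalities give
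$$\varphi(z)-\varphi(y)\le\frac{u(z)-u(y)}{u(y)-u(0)},\qquad \varphi(y)-\varphi(x)\le\frac{v(x)-v(y)}{v(y)-v(1)}.$$
These imply uniform continuity on $[\frac14,1]$ and on $[0,\frac34]$. Thus $\varphi$ extends to a homeomorphism, and (5) holds everywhere. $\square$

The second lemma will compensate for the possible nonmeasurability of $m$.

**Lemma 3.2** *Consider any collection of inequalities of the form*
$$\sum_{i=1}^k c_i(x)\,e_{\tau_i}(x_i)\le c_0(x),\qquad x\in(0,1)^k,$$
*with real-valued Borel coefficients. Suppose that some functions $e_\tau:(0,1)\to[-1,1]$ satisfy each inequality outside a null set. Then some measurable functions with values in $[-1,1]$ do so as well.*

*Proof* After division by $1+\sum_{i=0}^k|c_i|$, the coefficients are bounded. The measurable solutions of one inequality form a weak-* closed subset of the unit ball of a product of spaces $L^\infty(0,1)$. This follows by testing against bounded nonnegative functions. By compactness it suffices to treat finitely many inequalities.

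Divide $(0,1)$ into $N$ equal intervals, and choose one point in each, uniformly and independently. Let $\pi_N$ send each interval to its point. Let $\Omega_N$ be the set of $x$ whose coordinates lie in distinct intervals. Its complement has measure at most $k^2/N$.

For $x\in\Omega_N$, the point $\pi_N(x)$ is uniform on the grid cell containing $x$. Almost surely, the given functions $e_\tau$ thus satisfy the inequalities at all of these finitely many points. Furthermore,
$$\mathbb E\int_{\Omega_N}|c_i(\pi_N(x))-c_i(x)|\,dx\longrightarrow0.$$
This is clear for uniformly continuous $c_i$. It follows in general by density, because the expression is a seminorm bounded by $2\|c_i\|_{L^1}$.

For suitable choices of the points, the step functions $e_\tau\circ\pi_N$ therefore violate the inequalities by amounts that tend to zero in $L^1$. Any weak-* cluster point is a measurable solution. $\square$

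### 3.2 Construction of the scale

**Theorem 3.3** (Rigidity) *Every two-sided family with a midpoint operation is convexifiable.*

*Proof* Apply the change of scale from Lemma 3.1 to $\Gamma$ and to $m$. All domains are now $[0,1]$, and all sections are convex. Each $f\in\Gamma$ is bounded and separately convex, so it is locally Lipschitz in the open cube. As Example 2.3 shows, a second change of scale may still be needed. We obtain it from the deviation of $m$ from the arithmetic mean.

**Bounding the deviation.** For $x\in(0,1)$ and $x\pm h\in[0,1]$, put
$$\delta(x,h)=m(x-h,x+h)-x,\qquad \Delta_hg(x)=g(x+h)-2g(x)+g(x-h).$$
The convex functions $u$ and $v$ have right derivatives $u'>0$ and $v'<0$ on $(0,1)$. The subgradient inequality and (3) give $2u'(x)\delta\le\Delta_hu(x)$ and $2v'(x)\delta\le\Delta_hv(x)$. Hence

$$2|\delta(x,h)|\le c(x)\,\Delta_hw(x),\qquad w=u+v,\quad c=\frac1{u'}+\frac1{|v'|}.\tag{6}$$

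Here $w$ is convex, and $c$ is Borel and locally bounded.

Let $f\in\Gamma$ have $k$ arguments. For $\xi\in\mathbb R^k$, put $\delta_i=\delta(x_i,h\xi_i)$. Then (3) reads

$$2\big(f(x+\delta)-f(x)\big)\le f(x+h\xi)-2f(x)+f(x-h\xi).\tag{7}$$

Let $U$ be an open box with closure in the open cube, and let $x\pm h\xi\in U$. By (6) and the Lipschitz property, the left side of (7) is at least $-C\sum_i\Delta_{h\xi_i}w(x_i)$. The constant $C$ depends only on $f$ and $U$. Consequently
$$g(x)=f(x)+C\sum_iw(x_i)$$
is midpoint convex, and thus convex, on $U$. In particular, $D^2f$ is a measure, and $f$ has second-order expansions almost everywhere.

**The singular part.** We claim that

$$D^2f\succeq\nabla^2f\,dx.\tag{8}$$

Let $E\subset(0,1)$ be a Borel null set carrying the singular parts of the measures $D^2w$ of all types. Put $E_i=\{x\in U:x_i\in E\}$. Outside $\bigcup_iE_i$, the singular parts of $D^2f$ and $D^2g$ agree, and so they are positive semidefinite.

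Now let $l\ne i$. By Fubini's theorem, the measure $\partial_{ll}g$ is the Lebesgue integral, over the other coordinates, of the second derivatives of the sections in direction $l$. It therefore vanishes on $E_i$. Positive semidefiniteness forces the whole $l$th row and column of $D^2g$ to vanish on $E_i$. The Hessian measure of $x\mapsto w(x_l)$ also vanishes there.

Thus only the entry $\partial_{ii}f$ of $D^2f$ can be nonzero on $E_i$. That entry is nonnegative by separate convexity. This proves (8).

**The regular part.** Let $w''$ be the density of the absolutely continuous part of $D^2w$. The function $\bar a=cw''$ is locally integrable. Where $w$ has its second-order expansion, (6) shows that $\delta(x,h)/h^2$ is bounded for small $h$. At these points define
$$a_0(x)=\Lambda\big(h\mapsto2\delta(x,h)/h^2\big),$$
noting that $\Lambda$ depends only on small $h$. Put $a_0=0$ elsewhere. Then $|a_0|\le\bar a$, and $a_0$ does not depend on $f$.

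At almost every $x$ in the cube, $f$ has its expansion and $w$ has its expansion at each $x_i$. At such a point $\delta_i=O(h^2)$, and division of (7) by $h^2$ gives
$$\sum_i\partial_if(x)\,\frac{2\delta(x_i,h\xi_i)}{h^2}\le\xi^\top\nabla^2f(x)\,\xi+o(1).$$
The coordinates use different step lengths $h\xi_i$, and this is why an invariant limit is needed. Applying $\Lambda$ yields

$$\sum_i\xi_i^2\,a_0(x_i)\,\partial_if(x)\le\xi^\top\nabla^2f(x)\,\xi.\tag{9}$$

Write $a_0=\bar ae$ with $|e|\le1$, and apply Lemma 3.2 to (9) for all $f$ and all rational $\xi$. We obtain a locally integrable function $a$ for each type that satisfies (9) almost everywhere in place of $a_0$. Together with (8), this gives

$$D^2f\succeq\operatorname{diag}\big(a(x_i)\,\partial_if(x)\big)\,dx\qquad\text{for all }f\in\Gamma.\tag{10}$$

**Integration.** Define
$$\varphi(x)=\int_{1/2}^x\exp\Big(\int_{1/2}^sa(t)\,dt\Big)\,ds .$$
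This is a $C^1$ diffeomorphism from $(0,1)$ onto an open interval $Y$. Its inverse $\psi$ has a locally absolutely continuous derivative, and $\psi''=-a(\psi)(\psi')^2$ almost everywhere.

Let $f_\eta$ be a mollification of $f$, and let $\Psi=\operatorname{diag}(\psi'(y_i))$. The chain rule and the mollified form of (10) give, locally,
$$
\begin{aligned}
D^2(f_\eta\circ\psi)&=\Psi\,\Big(\big[\nabla^2f_\eta-\operatorname{diag}(a(x_i)\partial_if_\eta)\big]\circ\psi\Big)\,\Psi\\
&\succeq\Psi\,\Big(\operatorname{diag}\big[(a(x_i)\partial_if)_\eta-a(x_i)\partial_if_\eta\big]\circ\psi\Big)\,\Psi .
\end{aligned}
$$
Since $\partial_if$ is locally bounded, both terms in the last bracket tend to $a(x_i)\partial_if$ in $L^1_{\rm loc}$. Hence $D^2(f\circ\psi)\succeq0$ as a distribution, and $f\circ\psi$ is convex.

Finally, $u\circ\psi$ is bounded, convex and strictly increasing, so $Y$ is bounded above. The same argument for $v$ bounds $Y$ below. Thus $\varphi$ extends to a homeomorphism of compact intervals, and convexity extends to the boundary by continuity. An affine normalization of $\varphi$ completes the proof. $\square$

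By Example 2.3, two-sidedness cannot be omitted from this theorem.

### 3.3 Description of the algorithm

The scale in Theorem 3.3 is not given explicitly. We avoid it by using the basic linear relaxation from valued constraint satisfaction. The next lemma is a continuous counterpart of the symmetrization arguments of Kolmogorov et al. (2015).

**Lemma 3.4** *Let $\Gamma$ be finite and have a midpoint operation. For each variable of a $\Gamma$-program, let $\mu_i$ be a finitely supported distribution within its bounds. For each term $f(x_{i_1},\dots,x_{i_k})$, let a joint distribution with marginals $\mu_{i_1},\dots,\mu_{i_k}$ be given. Assume that all probabilities are rational. Then there is a point of $B$ at which every term is at most its expected value.*

*Proof* Let $N$ be a common denominator of the probabilities, and give $\{1,\dots,N\}$ the uniform distribution. Let $\mathcal X_i$ be the finite set of random variables on this space with law $\mu_i$. For each $i$ and $X\in\mathcal X_i$, introduce a separate unknown $z_X$ with the bounds of $x_i$. Let $Z$ be the compact set defined by
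$$f(z_{X_1},\dots,z_{X_k})\le\mathbb Ef(X_1,\dots,X_k)$$
for every term and all $X_l\in\mathcal X_{i_l}$.

The set $Z$ is nonempty, by convexity of (4) applied to the $N$ points $(X(\nu))_X$, $\nu=1,\dots,N$. It is closed under $m$ and under permutations of $\{1,\dots,N\}$.

For each type in use, choose a uniformly dense sequence $(g_n)$ of its sections, and put $\Phi=\sum_n2^{-n}\exp(g_n)$. This continuous function satisfies (3). Equality holds only if $x$ and $y$ give the same value to every section.

Let $z$ minimize $\sum_X\Phi(z_X)$ on $Z$, and let $z'$ be a permuted copy. Then $z'$ is also a minimizer, and $m(z,z')\in Z$. Hence $z_X$ and $z'_X$ give the same value to every section. Permutations act transitively on $\mathcal X_i$, so all $z_X$ with $X\in\mathcal X_i$ can be interchanged in any argument of any function.

Set $x_i=z_X$ for one $X\in\mathcal X_i$. Each given joint distribution is the law of some $(X_1,\dots,X_k)$, and the claim follows. $\square$

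Call $f$ *efficiently evaluable* if its value at a rational point can be computed within $\eta$ in time polynomial in $1/\eta$ and the length of the point.

**Theorem 3.5** *Let $\Gamma$ be a fixed finite family of efficiently evaluable Lipschitz functions with a midpoint operation. Then (2) can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $W/\varepsilon$.*

*Proof* We first minimize the largest violation. Let
$$\operatorname{val}(B)=\min_{x\in B}\max_{j\ge1}\,(F_j(x)-b_j),$$
and let $L$ be a common Lipschitz constant for the maximum norm.

Place a grid of mesh at most $\eta$ on each side of $B$, and evaluate the terms on the grid within $\eta$. Form a linear program whose unknowns are distributions on the grid as in Lemma 3.4. It minimizes the largest violation, with each term replaced by its expectation. Since the arities are bounded, its size is polynomial in the input length and $1/\eta$. Its value $\operatorname{lp}(B)$ satisfies
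$$\operatorname{val}(B)-W\eta\le\operatorname{lp}(B)\le\operatorname{val}(B)+W(L+1)\eta .$$
The left inequality follows from Lemma 3.4. The right one follows by rounding a minimizer to the grid.

Now fix the $n$ variables one after another, each to a grid value that gives the smallest value of lp. Each step raises val by at most $2W(L+1)\eta$. With $\eta\le\varepsilon/(8nW(L+1))$, the final point has violation at most $\operatorname{val}(B)+\varepsilon/4$.

To include the objective, add the constraint $F_0\le t$. Let $t$ run upwards through $O(1+W/\varepsilon)$ multiples of $\varepsilon/2$ that cover the range of $F_0$. Accept the first resulting point whose violation, evaluated within $\varepsilon/8$, is at most $3\varepsilon/8$. Every $t\ge\mathrm{OPT}$ passes this test, and an accepted point has violation at most $\varepsilon/2$. If no point is accepted, the program is infeasible. $\square$

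**The overall dichotomy** We can now state the main result.

**Theorem 3.6** (Hidden convexity or NP-hardness) *For a two-sided family $\Gamma$ of continuous functions, the following are equivalent.*

1. *$\Gamma$ is convexifiable.*
2. *$\Gamma$ has a midpoint operation.*
3. *Every local minimizer of every $\Gamma$-program is global.*
4. *No feasible $\Gamma$-program has a Lagrangian duality gap.*

*If these conditions fail, then solving $\Gamma$-programs to some fixed accuracy is NP-hard. If they hold and $\Gamma$ is a finite family of efficiently evaluable Lipschitz functions, then accuracy $\varepsilon$ is attainable in time polynomial in the input length and $W/\varepsilon$.*

*Proof* Statements 1 and 2 are equivalent by Theorem 3.3. Under statement 1, the homeomorphism $\varphi$ turns each program into a continuous convex program on a compact box. This gives statement 3, and the minimax theorem gives statement 4. By Corollary 2.5, each of statements 3 and 4 implies statement 2. The complexity claims are Corollary 2.5 and Theorem 3.5. $\square$

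**Remark** Corollary 2.5 and Theorem 3.5 do not use two-sidedness. The existence of a midpoint operation therefore separates the two complexity cases for *every* finite family of efficiently evaluable Lipschitz functions.

**Remark** Suppose that $\Gamma$ is two-sided and piecewise linear, as for functions in abs-linear form. On an interval where $u$ and $v$ are both affine, the inverse of a convexifying scale is both convex and concave. The scale is thus piecewise linear. So these programs are either linear programs after a piecewise linear change of scale, or NP-hard.

## 4 Classification of demand types

### 4.1 Inventory and inter-item constraints

We return to problem (1). Inter-item constraints can align any part of one curve with any part of another. The relevant scales are therefore those in which price shifts are affine, namely
$$\varphi_\theta(p)=\frac{e^{\theta p}-1}{\theta}\quad(\theta\ne0),\qquad\varphi_0(p)=p.$$

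We use the following consequence of the PCP theorem (Arora et al. 1998) and the clause-by-clause reduction of Schaefer (1978). Consider a list of triples of Boolean variables, with repetitions allowed. A triple is satisfied if exactly one of its three entries is true. For some $\gamma>0$, it is NP-hard to distinguish satisfiable lists from lists in which every assignment violates at least a fraction $\gamma$ of the triples.

**Theorem 4.1** *Let $\mathcal D$ be a catalogue of continuous nonincreasing demand curves.*

*(a) Suppose that every $r_d$ is nondecreasing. Whenever (1) is feasible, the largest price vector satisfying the bounds and inter-item constraints is optimal.*

*(b) Suppose that, for one $\theta\in\mathbb R$, all functions $d$ and $-r_d$ with $d\in\mathcal D$ are convex in $\varphi_\theta(p)$. Then (1) is a convex program in the variables $\varphi_\theta(p_i^t)$ and $o_i^t$, and every local maximizer is global.*

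*(c) If neither hypothesis holds, there is an $\varepsilon>0$ such that approximating the optimal revenue of feasible instances of (1) within a factor $1-\varepsilon$ is NP-hard.*

*Proof* For (a), the price vectors in question form a compact set that is closed under componentwise maxima. Its largest element maximizes every revenue term and minimizes every demand.

For (b), eliminate the stocks. The inventory constraints then bound convex functions from above. An inter-item constraint becomes the linear inequality
$$\varphi_\theta(p_i^t)\ge e^{\theta\kappa_{ij}}\varphi_\theta(p_j^t)+\varphi_\theta(\kappa_{ij}).$$

For (c), consider all functions
$$L(x)=\rho(x)-\lambda\tilde d(x),\qquad \rho(x)=\sum_k\beta_kr_{d_k}(x+\kappa_k),\qquad\tilde d(x)=d_0(x+\kappa_0),\tag{11}$$
with finitely many curves from $\mathcal D$ and with $\beta_k,\lambda\ge0$. Each is taken on an interval where all its summands are defined.

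**Some function (11) is not quasiconcave.** Suppose otherwise. Since the hypothesis of (a) fails, some curve $d_*$ has interior prices $p<p'$ with $r_{d_*}(p)>r_{d_*}(p')$. Let $h=2^{-n}(p'-p)$ with $n$ large. There is an $x_*$ with $[x_*-h,x_*+2h]\subset P_{d_*}$ and $r_{d_*}(x_*)>r_{d_*}(x_*+h)$. It follows that $d_*(x_*)>d_*(x_*+h)$.

For $g$ among the functions $d$ and $-r_d$, consider all pairs
$$(A,A')=\big(g(x+h)-g(x),\ g(x+2h)-g(x+h)\big).$$
Take a nonnegative combination of such pairs, at most one of which comes from a demand curve. If its first entry is nonnegative, then so is its second. Otherwise, adding a small multiple of the pair of $-r_{d_*}$ at $x_*$ would give a function (11) that is not quasiconcave.

Pairs with $A>0$ come only from revenue curves. The ratio argument of Lemma 3.1 thus shows that the closed set
$$Q_h=\{q:\ A'\ge qA\text{ for all pairs}\}$$
is nonempty. The pair of $-r_{d_*}$ at $x_*$ bounds it above. The pair of $d_*$ at $x_*-h$ has $A'<0$, hence $A<0$, and so bounds it below by a positive number.

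If $q\in Q_{h/2}$, then $q^2\in Q_h$. The nonempty compact sets $\{\theta:e^{\theta h}\in Q_h\}$ are therefore nested and have a common point $\theta$. Consecutive increments of $\varphi_\theta$ have ratio $e^{\theta h}$. So each $g$ has nondecreasing difference quotients with respect to $\varphi_\theta$ on arbitrarily fine grids. By continuity the hypothesis of (b) holds, which is a contradiction.

**Two competing prices.** Choose a function (11) that is not quasiconcave. After slightly shrinking its interval and perturbing its parameters, we may assume that all $\beta_k$ and all shifts are rational and that $\lambda>0$. There are $x_0<x_1$ with
$$L(x_0)=L(x_1)>L(x)\qquad\text{for }x_0<x<x_1.\tag{12}$$

We can also arrange that $\tilde d(x_0)>\tilde d(x_1)$. If this fails, then $\tilde d$ is constant on the interval, and $\rho$ itself satisfies (12). Choose interior points $x'<x''$ with $\rho(x')>\rho(x'')$. One of the shifted demand curves occurring in $\rho$ is larger at $x'$ than at $x''$. Use it as $\tilde d$, and take $\lambda>0$ so small that $L<c:=\min(L(x_0),L(x_1))$ on $[x',x'']$. Then replace $(x_0,x_1)$ by the component of $\{L<c\}$ containing $[x',x'']$.

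Put $s=\tilde d(x_0)+2\tilde d(x_1)$ and $V=\rho(x_0)+2\rho(x_1)$. We have $V>0$, because $\rho(x_0)>\rho(x_1)\ge0$. For $y\in[x_0,x_1]^3$, property (12) gives
$$\sum_l\rho(y_l)\le V+\lambda\Big(\sum_l\tilde d(y_l)-s\Big),\tag{13}$$
with equality only if all $y_l$ are endpoints. Hence $\sum_l\tilde d(y_l)\le s$ and $\sum_l\rho(y_l)\ge V$ force $y$ to be a permutation of $(x_0,x_1,x_1)$.

By compactness there is a $\zeta>0$ with the following property. If $\sum_l\tilde d(y_l)\le s+\zeta$ and $\sum_l\rho(y_l)\ge V-\zeta$, then exactly one $y_l$ lies below $\bar x=\frac12(x_0+x_1)$.

**The reduction.** Fix a small rational $\eta\in(0,\zeta]$. Choose rationals $x_0\le x_0'<x_1'\le x_1$ and $s'$ with
$$\tilde d(x_0')+2\tilde d(x_1')\le s'\le s+\eta,\qquad\rho(x_0')+2\rho(x_1')\ge V-\eta.$$
Given $M$ triples, create one period $t$ for each Boolean variable. Allow no replenishment, and introduce the following products.

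- For each summand $k$ of $\rho$, there is a product with curve $d_k$ and ample stock. Its weight in period $t$ is $\beta_k$ times the number of occurrences of $t$ in the list.
- For each triple, there is a product with curve $d_0$ and stock $\eta s'$. Its weight in period $t$ is $\eta$ times the number of occurrences of $t$ in that triple.

Bounds and pairs of opposite inter-item constraints force the prices in period $t$ to be $y_t+\kappa_k$ and $y_t+\kappa_0$, with a common $y_t\in[x_0',x_1']$. The inventory constraints say that $\sum_{t\in C}\tilde d(y_t)\le s'$ for each triple $C$. They hold when all $y_t=x_1'$. The revenue is
$$\sum_C\sum_{t\in C}\big(\rho(y_t)+\eta\,r_{d_0}(y_t+\kappa_0)\big).$$

If the list is satisfiable, use $x_0'$ for true variables and $x_1'$ for false ones. This earns at least $M(V-\eta)$.

In the other case, take any feasible $y$ and call $t$ true if $y_t<\bar x$. At least $\gamma M$ triples are violated, and each of them has $\sum_{t\in C}\rho(y_t)<V-\zeta$. By (13), the revenue is at most
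$$M\big(V-\gamma\zeta+\lambda\eta+3\eta\max r_{d_0}\big).$$
For a sufficiently small constant $\eta$, the two bounds differ by a constant factor. $\square$

### 4.2 Common demand curves

For twice continuously differentiable curves, the hypothesis of (b) reads
$$d''\ge\theta d'\quad\text{and}\quad r_d''\le\theta r_d'\qquad\text{on }P_d,\ \text{ for all }d\in\mathcal D.\tag{14}$$
Table 1 lists three consequences.

**Table 1** Classification of problem (1) when some revenue curve is not nondecreasing

| Catalogue | Convex on some scale $\varphi_\theta$ if the condition holds, NP-hard otherwise |
|---|---|
| Piecewise linear curves | Every curve is affine on its price range |
| One iso-elastic curve $p^{-b}$, $b>1$, on $[\underline p,\overline p]$ | $\underline p/\overline p\ge b/(b+1)$ |
| Finitely many curves $e^{-bp}$, $b>0$, with largest prices $\overline p_b$ | $(b-b_{\min})(b\overline p_b-1)\le b$ for every curve |

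**Piecewise linear demand** Affine curves satisfy (14) with $\theta=0$. At a kink, $d'$ and $r_d'$ jump in the same direction. Since $\varphi_\theta$ is smooth, $d$ and $-r_d$ cannot both be convex on this scale. Demand of the min type is thus hard in the full model (1), although its revenue is concave.

**Iso-elastic demand** Condition (14) becomes $-(b+1)/\overline p\le\theta\le-b/\underline p$. For elasticity $2$, the threshold lies at two thirds of the base price. Kannan et al. (2025) place promotions at 70–80 percent of the base price and markdowns at 30–50 percent. For this curve, a price range reaching down to promotion levels gives a hidden convex problem. A range reaching down to markdown levels gives an NP-hard one.

**Exponential demand** Condition (14) becomes $\theta\ge-b$ and $(b+\theta)(bp-1)\le b$. If any $\theta$ satisfies these inequalities for all curves, then $\theta=-b_{\min}$ does.

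### 4.3 Stock response factor

Let $\sigma:[0,\bar I]\to[0,1]$ be a continuous stock response factor and let $d$ be a demand curve, neither identically zero. Let $\bar I$ and $\bar s\ge\max d$ be rational. With stock $I$ and $s\in[0,\bar s]$ units released for sale, the best revenue is
$$\Pi(I,s)=\max_{p\in P_d}\ p\min\{s,\sigma(I)d(p)\}.$$
Programs over $\Gamma_\sigma=\{\pm I,\pm s,-\Pi\}$ can express stock balances, revenue targets and arbitrary linear constraints across a portfolio. Put $R(q)=\max_pp\min\{q,d(p)\}$ for $q\ge0$.

**Corollary 4.2** *If $\sigma$ and $R$ are concave, then all $\Gamma_\sigma$-programs are convex. Otherwise, solving them to some fixed accuracy is NP-hard.*

*Proof* The family is two-sided, and the functions $\pm I$ and $\pm s$ force any convexifying scale to be affine. By Theorem 3.6 it remains to decide when $\Pi$ is concave.

Suppose that $\Pi$ is concave. Then $\Pi(I,\bar s)=\sigma(I)\max r_d$ shows that $\sigma$ is concave. For $\sigma(I)>0$ we have $\Pi(I,s)=\sigma(I)R(s/\sigma(I))$, so $R$ is concave on $[0,\max d]$. It is nondecreasing, and constant beyond that interval, so it is concave everywhere.

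Conversely, let $\sigma$ and $R$ be concave. The perspective $yR(s/y)$, extended by zero at $y=0$, is concave and is nondecreasing in $y$. Substituting $y=\sigma(I)$ preserves concavity. $\square$

In particular, a stock response factor of the max type with an interior kink falls on the hard side once such portfolio constraints are allowed.

## 5 Conclusion

For two-sided families of continuous functions, a change of scale accounts for every case in which local minimizers are always global or duality gaps always vanish. All other two-sided families lead to NP-hard programs at a fixed tolerance. For the retail model with seasonal weights, inventory and inter-item constraints, only linear and exponential price scales need to be tested.

Two questions remain open. The first is whether running time polynomial in $\log(1/\varepsilon)$ is possible when the scale is not known. The second is what replaces Theorem 3.3 for vector-valued variables, where geodesic convexity is a natural candidate.
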